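# When Stepwise χ² Purification Is Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurement models are commonly purified by deleting, one at a time, the indicator whose removal most improves the $\chi^2$ statistic of a factor model. The Washdown algorithm is built on this step, but its analysis replaces $\chi^2$ by a count of violated constraints. This paper analyzes the maximum likelihood statistic itself, for models whose residual covariance is bounded away from singularity.

Suppose that the right number of factors is fitted, that each residual is correlated with at most $d$ others, and that the pure indicators measure every latent direction with strength at least a large constant times $d$. Then, in the population, the procedure deletes no pure indicator and leaves no correlated residuals. The constant does not depend on the number of variables, the number of latents, or how small the impurities are. The linear dependence on $d$ is necessary, and there is a finite-sample version.

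If only one factor is fitted, as in Washdown, the answer is different. For pure models with $m$ well-separated latents and loadings bounded away from zero and one, the number of indicators needed to isolate a cluster is $e^{\Theta(m)}$ in the worst case.

## 1 Stepwise purification, revisited

Silva's `Washdown` algorithm (Silva, 2002; Silva, n.d.) looks for a pure measurement model by repeatedly fitting a factor model and discarding the indicator whose removal helps most. The same step is routine in scale construction (Kano and Harada, 2000). Silva's correctness argument uses an idealized score, $MMScore$, that counts violated constraints, and he leaves open how this score relates to $\chi^2$. Section 2 treats $\chi^2$ purification with the right number of factors. Section 3 treats the one-factor version, and Section 4 discusses implementation.

For positive definite matrices of order $p$, let
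$$\ell(\Sigma,M)=\operatorname{tr}(M^{-1}\Sigma)-\log\det(M^{-1}\Sigma)-p .$$
For a set $S$ of variables, define
$$F(S)=\inf_{\Lambda,\Psi}\ \ell(\Sigma_S,\Lambda\Lambda^T+\Psi),\qquad \Delta_j(S)=F(S)-F(S-j),$$
where $\Lambda$ has $k$ columns and $\Psi$ is positive diagonal. If $\Sigma$ is the sample covariance of $n+1$ observations, $nF(S)$ is the $\chi^2$ statistic of the $k$-factor model. We call $\Delta_j(S)$ the *gain* of $j$. Table 1 gives the procedure.

```
function Purify
inputs   a covariance matrix Σ, a number of factors k, a tolerance γ ≥ 0
output   a subset of the variables

S ← all variables
while max_j Δ_j(S) > γ
   delete from S a variable of largest gain
end while
return S
```
Table 1: Stepwise purification with the likelihood ratio score. Ties are broken arbitrarily.

A count ignores the sizes of the violations, while $\chi^2$ depends on them. The statistic also comes from fitting a false model, so the misfit caused by a few indicators spreads to all the others. The likelihood is not concave, and its supremum can lie on the boundary. Despite these difficulties, we prove three results. Their constants depend only on a nondegeneracy parameter $\delta$.

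- **With the right number of factors, `Purify` is correct** when the strength of the pure indicators is a large enough multiple of the maximum number of residual correlations per indicator (Theorem 1). Faithfulness is not assumed. A small multiple does not suffice (Proposition 1).
- **$\chi^2$ gains are nearly subadditive, as the gains of a count are** (Theorem 2). This holds for any correlation matrix with eigenvalues at least $\delta$ and a large gap after the $k$-th, as long as the number of deletions is small relative to that eigenvalue. Stepwise deletion then achieves nearly $1-1/e$ of the best possible improvement.
- **One-factor purification needs exponentially many indicators** (Theorem 3). On nondegenerate pure models with $m$ latents, $e^{Cm}$ indicators always suffice to isolate a cluster in the population. With $e^{cm}$ indicators per latent, it can fail on an open set of parameters.

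Later discovery algorithms avoided this question. They test small sets of variables (Silva et al., 2006; Kummerfeld and Ramsey, 2016; Li et al., 2026), or obtain consistency from an exact search over structures (Ng et al., 2024). Convex programs separate low-rank from sparse matrices under a condition comparable to that of Theorem 1 (Chandrasekaran et al., 2011; Hsu et al., 2011). Identifiability at this scale is therefore not new. What is new is that the ordinary stepwise procedure attains it, and we know of no earlier recovery guarantee for that procedure.

Bai and Li (2016) study likelihood estimation with correlated residuals, asymptotically and for a fixed number of factors. We need bounds that are uniform in $k$ and vanish with the impurities. We use the determinant form of the likelihood due to Howe (1955). The step from near subadditivity to a greedy guarantee is that of Nemhauser et al. (1978) and Das and Kempe (2011).

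## 2 Correctness of Purify

Fix $\delta\in(0,1)$ and put $b=\delta/8$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\delta$. Eigenvalues are written $\mu_1\ge\mu_2\ge\cdots$, and $e_j$ is a coordinate vector. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|x|_\Omega^2=x^T\Omega x$. Only covariances matter, so all variables may be taken Gaussian. We use three elementary facts.

- $\ell$ is twice a Kullback–Leibler divergence. Hence $F$ is unchanged by rescaling variables, and it cannot increase when a variable is deleted or receives independent noise.
- $F$ is continuous in $\Sigma$. Indeed, if $(1-\eta)\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma$, then $\ell(\Sigma',(1+\eta)M)\le\ell(\Sigma,M)+p\log\frac{1+\eta}{1-\eta}$.
- If all variances are at most 1, deleting a variable does not raise $\mu_k$ and lowers it by at most 1. To see this, write $\Sigma$ as the Gram matrix of vectors $x_i$ and consider $\sum_i x_ix_i^T$.

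The first lemma rules out boundary solutions, also known as Heywood cases.

**Lemma 1** *Suppose that $\Sigma_{ii}\le1$ for all $i$, $\Sigma\succeq\delta I$ and $\mu_k(\Sigma)\ge\sigma\ge16/\delta$. Then $F$ is attained by a fit with $b\le\psi_i\le1$ for all $i$. After dividing each variable by $\sqrt{\psi_i}$,*
$$\Sigma=\Lambda\Lambda^T+Q,\qquad Q=I+R,\qquad R_{ii}=0,\qquad RH=0,\qquad F=-\log\det Q .$$
*Here $H$ is the orthogonal projection onto the column space of $\Lambda$. This space is spanned by $k$ leading eigenvectors of the rescaled $\Sigma$, and $H_{ii}\le1/(b\sigma)$.*

**Proof of Lemma 1:**

Fix $\Psi$ and put $\tilde\Sigma=\Psi^{-1/2}\Sigma\Psi^{-1/2}$. Let $H$ project onto those of its $k$ leading eigenvectors whose eigenvalues exceed 1. Put $\Pi=I-H$ and $R=\Pi(\tilde\Sigma-I)\Pi$. The minimum of $\ell$ over $\Lambda$ is attained when $\Psi^{-1/2}\Lambda\Lambda^T\Psi^{-1/2}=H(\tilde\Sigma-I)H$. Its value $g(\Psi)$ is the sum of $\theta-1-\log\theta$ over the remaining eigenvalues $\theta$ (Jöreskog, 1967).

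The function $g$ is locally Lipschitz. At each point it is touched from above by the smooth function obtained by freezing $\Lambda$. So, almost everywhere on any coordinate line,
$$\partial g/\partial\psi_i=-R_{ii}/\psi_i .$$

We need three bounds on $R_{ii}$. First, $R_{ii}\le\tilde\Sigma_{ii}-1$, which is negative if $\psi_i>1$. Second, $\tilde\Sigma\succeq\delta\Psi^{-1}$ gives
$$R_{ii}=(\Pi e_i)^T\tilde\Sigma(\Pi e_i)-\Pi_{ii}\ \ge\ \delta\Pi_{ii}^2/\psi_i-\Pi_{ii}\ \ge\ -\psi_i/(4\delta).$$
Third, if all $\psi_j$ lie in $[b,1]$, then $\mu_k(\tilde\Sigma)\ge\sigma$. Hence $H_{ii}\le\tilde\Sigma_{ii}/\sigma\le1/(b\sigma)\le1/2$, and so $R_{ii}\ge\delta/(4\psi_i)-1$.

Starting from any $\Psi$, make the following moves.

1. Lower each coordinate above 1 to 1. This decreases $g$.
2. Raise each coordinate below $b$ to $b$. This costs at most $b/(4\delta)=1/32$ per coordinate.
3. Raise those same coordinates from $b$ to $2b$. By the third bound, this saves at least $\delta/(8b)-\log2=1-\log2>1/32$ per coordinate.

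Thus a global minimum is attained in $[b,1]^p$. It is a stationary point of $\ell$, so $R_{ii}=0$. Then $\operatorname{tr}R=0$, which gives $g=-\log\det(I+R)$. $\square$

We call the units of Lemma 1 the *fitted units*. The matrix $Q$ is the identity on the range of $H$ and agrees with the rescaled $\Sigma$ on the range of $\Pi$. In particular $Q\succeq\delta I$. Define
$$TC(\Omega)=\sum_i\log\Omega_{ii}-\log\det\Omega,\qquad r_j=\log(Q^{-1})_{jj}.$$

**Lemma 2** *If $\Sigma=AA^T+\Omega$, where $A$ has $k$ columns and $\Omega\succ0$, then $F\le TC(\Omega)$. Under the assumptions of Lemma 1, for every set $P$ not containing $j$,*
$$R_{jP}Q_P^{-1}R_{Pj}\le r_j\le\Delta_j,\qquad e^{r_j}-1=\max_{Hx=0,\ x\ne0}\frac{(Rx)_j^2}{|x|_Q^2}.$$

**Proof of Lemma 2:**

Let $L$ be standard normal and $\xi$ independent of $L$. Compare the laws of $(L,AL+\xi)$ when $\xi$ has covariance $\Omega$ and when it has covariance $\operatorname{diag}\Omega$. Twice their divergence is $TC(\Omega)$, and dropping $L$ cannot increase it. This proves the first claim.

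Apply it to the fitted decomposition with $j$ removed. We get $F(S-j)\le-\log\det Q_{S-j}=F(S)-r_j$. The lower bound on $r_j$ holds because $1-e^{-r_j}$ is the squared multiple correlation of $j$ under $Q$.

Finally, $RQ^{-1}R=Q+Q^{-1}-2I$ has diagonal entries $e^{r_j}-1$. The last formula is then Cauchy–Schwarz, with equality at $x=Q^{-1}Re_j$. $\square$

Call $\Sigma$ *regular*, with parameters $\sigma$ and $\omega\ge1$, if:

- $\Sigma_{ii}\le1$ for all $i$, and $\Sigma\succeq\delta I$;
- $\mu_k(\Sigma)\ge\sigma$ and $\mu_{k+1}(\Sigma)\le\omega$;
- $\varepsilon=\omega/\sigma$ is below a sufficiently small constant depending on $\delta$.

The next lemma compares the best fit with another decomposition of $\Sigma$. None of its constants depends on $p$ or $k$.

**Lemma 3** *Let $\Sigma=AA^T+\Omega$ be regular, where $A$ has $k$ columns and $b\delta I\preceq\Omega\preceq(\omega/b)I$. Pass to fitted units, split $\Omega=D+E$ into its diagonal and off-diagonal parts, and put $\tau=\|\Omega^{-1/2}E\|$.*

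*(a) $TC(\Omega)-F\lesssim\sigma^{-1}\|\Omega^{-1/2}ED^{-1}A\|_F^2$. Both $TC(\Omega)$ and this norm are unchanged by rescaling variables.*

*(b) $\|D-I\|\lesssim\tau/\sqrt\sigma$. If $Hx=0$, then $|x|_Q\asymp|x|_\Omega$ and, for every $j$,*
$$|(Rx)_j-(Ex)_j|\lesssim(\tau/\sqrt\sigma)\,|x|_\Omega .$$

*(c) If the rows of $\Omega$ have absolute sums $O(\omega)$, then $\|D-I\|\lesssim\varepsilon$.*

**Proof of Lemma 3:**

The change of units multiplies each variable by a factor $\asymp1$. Hence $\Omega\gtrsim I$, $D\asymp I$, $\|\Omega\|\lesssim\omega$ and $\tau^2\lesssim\omega$, and the rows of $A$ have length $O(1)$.

Let the columns of $V$ and $N$ be orthonormal bases of the ranges of $H$ and $\Pi$. Since $V^TAA^TV=V^T(\Sigma-\Omega)V\succeq(\sigma/2)I$, the matrix $G=(V^TA)^{-1}$ exists and $\|G\|^2\le2/\sigma$.

Put $K=\Omega-I$ and $B=\Pi A$, and let $B_i$ be row $i$ of $B$. The identities $\Pi\Sigma V=0$ and $\Pi\Sigma\Pi=\Pi+R$ give
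$$B=-\Pi KVG^T,\qquad R=\Pi K\Pi+BB^T. \tag{1}$$
Since $R_{ii}=0$, it follows that
$$D_{ii}-1=\big((I+\Pi)KH\big)_{ii}-|B_i|^2. \tag{2}$$
Also $BB^T+\Pi\Omega\Pi=\Pi+R$, so $|B_i|\le1$ and $|\Pi e_i|_\Omega\le1$.

*Part (a).* Let $z=\|\Omega^{-1/2}KV\|_F^2=\operatorname{tr}V^T(\Omega+\Omega^{-1}-2I)V$, and let $\Omega_N=N^T\Omega N$. By (1), concavity of $\log\det$, and $N\Omega_N^{-1}N^T\preceq\Omega^{-1}$,
$$\log\det Q=\log\det(\Omega_N+N^TBB^TN)\le\log\det\Omega_N+\|G\|^2z .$$
Jacobi's identity for complementary minors gives
$$\log\det\Omega_N-\log\det\Omega=\log\det(V^T\Omega^{-1}V)\le\operatorname{tr}V^T(\Omega^{-1}-I)V .$$
Taking traces in (1) gives $\log\det D\le\operatorname{tr}K=\operatorname{tr}V^TKV-\|B\|_F^2$. Adding these three bounds,
$$TC(\Omega)-F\le2z-\|B\|_F^2. \tag{3}$$

It remains to bound $z$. From (2), $H_{ii}\lesssim1/\sigma$ and $|B_i|\le1$,
$$\|D-I\|_F^2\lesssim\|KV\|_F^2/\sigma+\|B\|_F^2\lesssim\varepsilon z+\|B\|_F^2 .$$
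Since $V=(A-B)G$, we have
$$KV=ED^{-1}AG+E\big((I-D^{-1})A-B\big)G+(D-I)V .$$
Multiply by $\Omega^{-1/2}$ and take squared Frobenius norms. The last two terms contribute $O(\varepsilon)(\|D-I\|_F^2+\|B\|_F^2)$. Therefore
$$z\lesssim\sigma^{-1}\|\Omega^{-1/2}ED^{-1}A\|_F^2+\varepsilon\,(z+\|B\|_F^2).$$
For small $\varepsilon$, the term $\varepsilon z$ moves to the left, and the negative term of (3) absorbs the multiple of $\|B\|_F^2$. This proves the inequality. Invariance under rescaling follows by substitution.

*Part (b).* Let $\kappa=\|\Omega^{-1/2}K\|\lesssim\tau+\|D-I\|$, so that $|y^TKx|\le\kappa|y|\,|x|_\Omega$ for all $x,y$. If $Hx=0$, then (1) gives
$$|B^Tx|\lesssim\kappa|x|_\Omega/\sqrt\sigma .$$
Taking $x=\Pi e_i$ gives $|B_i|\lesssim\kappa/\sqrt\sigma$. Both terms of (2) are now $O(\kappa/\sqrt\sigma)$. Since $\sigma$ is large, it follows that $\kappa\lesssim\tau$ and $\|D-I\|\lesssim\tau/\sqrt\sigma$.

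For $Hx=0$, equation (1) gives $|x|_Q^2=|x|_\Omega^2+|B^Tx|^2=(1+O(\varepsilon))|x|_\Omega^2$. It also gives
$$(Rx)_j-(Ex)_j=(D_{jj}-1)x_j-(He_j)^TKx+B_jB^Tx .$$
Each term on the right is $O(\tau|x|_\Omega/\sqrt\sigma)$.

*Part (c).* All entries of $H$ are $O(1/\sigma)$, so $(KH)_{ii}=O(\varepsilon)$. Moreover $|(HKH)_{ii}|\le\|K\|H_{ii}\lesssim\varepsilon$ and $|B_i|^2\lesssim\tau^2/\sigma\lesssim\varepsilon$. Now apply (2). $\square$

Part (a) limits what can be gained by refitting after a deletion.

**Lemma 4** *Let $T\subseteq S$ and $P=S\setminus T$. Suppose that $\Sigma_S$ and $\Sigma_P$ are regular with the same parameters. With $r_j$ computed from the fit on $S$,*
$$F(S)-F(P)\le\big(1+O(|T|/\sigma)\big)\sum_{j\in T}r_j .$$

**Proof of Lemma 4:**

By Hadamard's inequality,
$$F(S)-TC(Q_P)=\log\det\big((Q^{-1})_T\big)\le\sum_{j\in T}r_j .$$
In the original units, the fitted residual covariance is $\Psi^{1/2}Q\Psi^{1/2}$, which lies between $b\delta I$ and $(\omega/b)I$. So Lemma 3(a) applies to its restriction to $P$.

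Evaluate that bound in the fitted units of $S$. There $R\Lambda=0$, so $R_{PP}\Lambda_P=-R_{PT}\Lambda_T$. Since $\|\Lambda_T\|^2\le|T|/b$, Lemma 2 gives
$$TC(Q_P)-F(P)\lesssim\frac1\sigma\|Q_P^{-1/2}R_{PT}\Lambda_T\|_F^2\lesssim\frac{|T|}{\sigma}\sum_{j\in T}r_j .$$
Adding the two displays completes the proof. $\square$

Take $T=\{j\}$ and note that $r_j\le\log(1/\delta)$. Lemmas 2 and 4 then give
$$\Delta_j=(1+O(1/\sigma))\,r_j,\qquad \sqrt{\Delta_j}\asymp\max_{Hx=0,\ x\ne0}\frac{|(Rx)_j|}{|x|_Q}. \tag{4}$$

We now turn to measurement models. Let $X$ be a vector of $p$ standardized indicators. Let $L$ be a vector of $k$ latents, linearly transformed to have identity covariance. Regressing $X$ on $L$ gives
$$X=AL+\xi,\qquad\Sigma=AA^T+\Omega .$$
The structural model among the latents is absorbed into $A$. Correlated errors, direct effects between indicators and omitted common causes produce off-diagonal entries of $\Omega$.

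The *impurity graph* joins $i\ne j$ when $\Omega_{ij}\ne0$. A pure indicator is isolated in this graph and loads on just one of the original latents. The *strength* of a set $S$ is the smallest eigenvalue of $A_S^TA_S$.

**Theorem 1** *For every $\delta$ there is a constant $C$ with the following property. Assume that:*

- *$\Omega\succeq\delta I$, and the impurity graph has maximum degree at most $d$, where $d\ge1$;*
- *every set that meets all connected components of this graph has strength at least $Cd$;*
- *the input $\hat\Sigma$ satisfies $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$ with $0\le\eta\le1/2$, and $\gamma\ge C\eta^2$.*

*Then every indicator deleted by $\mathtt{Purify}(\hat\Sigma,k,\gamma)$ has a neighbor in the current set. Any two distinct indicators in the output satisfy $\Omega_{ij}^2\le C\gamma$.*

*In particular, if $\eta=\gamma=0$, the output contains every pure indicator and its residuals are uncorrelated.*

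The strength assumption holds if the pure indicators alone have strength $Cd$. For example, suppose that the correlation matrix of the original latents is $\succeq\delta I$. It then suffices for each latent to have $Cd/\delta^2$ pure indicators with squared loadings at least $\delta$. The number of other indicators is unrestricted.

**Proof of Theorem 1:**

First we decompose $\hat\Sigma$. Write $L=\Gamma X+\zeta$ with $\zeta$ uncorrelated with $X$. Replace the covariance of $X$ by $\hat\Sigma$, keeping $\Gamma$ and the covariance of $\zeta$. The joint covariance of $(X,L)$ stays between $1-\eta$ and $1+\eta$ times its old value, and so do its Schur complements. Hence
$$\hat\Sigma=\hat A\hat A^T+\hat\Omega,\qquad(1-\eta)\Omega\preceq\hat\Omega\preceq(1+\eta)\Omega,$$
where $\hat A$ has $k$ columns.

Suppose inductively that the current set $S$ meets every component. Then $\mu_k(\Sigma_S)\ge Cd$ and $\mu_{k+1}(\Sigma_S)\le\|\Omega\|\le2d$. So $\hat\Sigma_S/2$ and all $\hat\Sigma_{S-j}/2$ are regular, with $\delta/4$ in place of $\delta$, $\omega=2d$ and $\sigma=Cd/4-1$. The implied constants below do not depend on $C$.

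Restrict all matrices to $S$ and express them in the fitted units of $\hat\Sigma_S$. Let $E$ and $\hat E$ be the off-diagonal parts of $\Omega$ and $\hat\Omega$, and put $\tau=\|\Omega^{-1/2}E\|$. Since $\Omega^{1/2}-\Omega^{-1/2}E$ has norm $O(1)$,
$$\tau\lesssim\|\Omega\|^{1/2}\lesssim1+\tau. \tag{5}$$
The closeness of $\hat\Omega$ to $\Omega$ therefore gives
$$\|\hat\Omega^{-1/2}\hat E\|\lesssim\tau+\eta,\qquad|(\hat Ex)_j-(Ex)_j|\lesssim\eta|x|_\Omega .$$
Define $w_j=\max_{Hx=0,\,x\neq0}|(Ex)_j|/|x|_\Omega$. By (4) and Lemma 3(b), applied to $\hat\Omega$,
$$\sqrt{\Delta_j}\lesssim w_j+\eta+\tau/\sqrt\sigma,\qquad w_j\lesssim\sqrt{\Delta_j}+\eta+\tau/\sqrt\sigma. \tag{6}$$
The term $\tau/\sqrt\sigma$ bounds the misfit that spreads to all indicators. We now show that it is small compared with the largest gain.

The vector $y=Ee_j$ has at most $d$ nonzero entries. Hence $y^THy\lesssim(d/\sigma)|y|^2$, which is at most $|y|^2/2$ for large $C$. Taking $x=\Pi y$ gives
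$$w_j^2\ge|Ee_j|^2/(2\|\Omega\|).$$
Cauchy–Schwarz in each row of $E$ gives $\|E\|^2\le d\max_j|Ee_j|^2$. We also have $\tau^2\|\Omega\|\lesssim\|E\|^2$. For $\|E\|\le1$, this follows from $\tau\lesssim\|E\|$ and $\|\Omega\|\lesssim1$. For $\|E\|>1$, it follows from (5) and $\|\Omega\|\lesssim\|E\|$. Together these bounds give
$$\tau\lesssim\sqrt d\,\max_jw_j .$$

Let $\Delta=\max_j\Delta_j$. Substituting the second inequality of (6), and using that $d/\sigma$ is small, we obtain
$$\tau/\sqrt\sigma\lesssim\sqrt{d/\sigma}\,(\sqrt\Delta+\eta). \tag{7}$$
If $i$ has no neighbor in $S$, then $w_i=0$. So (6) and (7) give $\Delta_i\lesssim\eta^2+(d/\sigma)\Delta$. For large $C$, this means $\Delta_i\le(\gamma+\Delta)/2$. A deletion takes place only when $\Delta>\gamma$, and then $\Delta_i<\Delta$. Thus the deleted indicator has a neighbor in $S$, and the induction continues.

At termination $\Delta\le\gamma$, so (6) and (7) give $w_j+\tau/\sqrt\sigma\lesssim\sqrt\gamma$. Take $x=\Pi e_i$. It satisfies $|x|_\Omega\lesssim1$ and $(Ex)_j=E_{ij}+O(\tau/\sqrt\sigma)$. Hence $|E_{ij}|\lesssim\sqrt\gamma$, and the same holds in the original units. $\square$

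The theorem is deterministic in $\hat\Sigma$, so the adaptive choice of subsets needs no separate treatment in finite samples.

**Corollary 1** *Under the first two assumptions of Theorem 1, let $\hat\Sigma$ be the sample covariance of $n+1$ independent Gaussian observations, with $n\ge100p$. Take $\gamma=25Cp/n$. With probability at least $1-2e^{-p/2}$, `Purify` keeps every pure indicator and leaves no pair with $\Omega_{ij}^2>25C^2p/n$.*

**Proof of Corollary 1:**

With this probability, the singular values of an $n\times p$ standard Gaussian matrix lie within $2\sqrt p$ of $\sqrt n$ (Davidson and Szarek, 2001). Apply Theorem 1 with $\eta=5\sqrt{p/n}$. $\square$

Theorem 1 also implies that its own strength requirement has the right order.

**Proposition 1** *For every $s\ge2$ there is a one-latent model with $\Omega\succeq I/3$, degree $d=O(s)$, and $s$ pure indicators of total strength $2s/3$, on which $\mathtt{Purify}(\Sigma,1,0)$ keeps at most one pure indicator. The same happens for all sufficiently close covariance matrices.*

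**Proof of Proposition 1:**

Take a pure model with two latents of correlation $1/2$ and squared loadings $2/3$. Give the first latent $s$ indicators and the second $\lceil2Cs\rceil$. Apply Theorem 1 with the second latent as $L$. The first cluster is then a clique, and `Purify` deletes from it until one member remains.

Now regard the first latent as $L$. Its $s$ indicators are pure, and the other cluster is a clique of impurities. This is the required model. The comparisons of gains that force these deletions are strict and finite in number, so they persist by continuity of $F$. $\square$

A count of violated constraints is subadditive: deleting a set removes at most the sum of what its members remove separately. The next theorem gives the corresponding property of $\chi^2$. It assumes no model, so it applies directly to sample correlation matrices.

**Theorem 2** *For every $\delta$ there is a constant $C$ with the following property. Let $\Sigma\succeq\delta I$ be a correlation matrix with $\mu_k\ge C\max(1,\mu_{k+1})$. If $T\subseteq S$ and $S\setminus T$ omits at most $\mu_k/2$ variables, then*
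$$F(S)-F(S\setminus T)\le(1+C|T|/\mu_k)\sum_{j\in T}\Delta_j(S).$$
*Let $S_s$ be the set left after $s$ deletions of largest gain. Let $F_t^*$ be the smallest value of $F$ attainable by deleting any $t\ge1$ variables. If $s+t\le\mu_k/2$, then*
$$F(S_s)-F_t^*\le\exp\!\Big(-\frac{s}{t(1+Ct/\mu_k)}\Big)\big(F(S_0)-F_t^*\big).$$

**Proof of Theorem 2:**

All the submatrices involved are regular with $\sigma=\mu_k/2$ and $\omega=\max(1,\mu_{k+1})$. The first claim follows from Lemmas 2 and 4.

For the second, let $T$ consist of the members of an optimal deleted set that are still in $S_i$. Then $F(S_i\setminus T)\le F_t^*$, so
$$F(S_i)-F_t^*\le t(1+Ct/\mu_k)\big(F(S_i)-F(S_{i+1})\big).$$
Iterating over $i<s$ gives the claim. $\square$

## 3 Correctness with one factor at a time

`Washdown` begins by fitting a single factor to the indicators of all the latents. It relies on purification to wash away every cluster but one. We study this step in the population, with no impurities. Throughout this section $k=1$, and we assume:

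- $X_i=a_iL_{c(i)}+\xi_i$, with standardized indicators and $m$ standardized latents whose correlation matrix is $\Phi$;
- the errors are uncorrelated with each other and with the latents, and have variances $u_i=1-a_i^2$;
- $\delta\le a_i^2\le1-\delta$, and $|\Phi_{cc'}|\le1-\delta$ for $c\ne c'$.

By changing signs we may take $a_i>0$. Define $J(S)=-\log\det\Sigma_S-F(S)$, so that
$$\Delta_j(S)=-\log\operatorname{Var}(X_j\mid X_{S-j})-\big(J(S)-J(S-j)\big). \tag{8}$$
Adding $j$ to a fit with zero loading and unit variance shows that $J(S)\ge J(S-j)$. So the gains and the increments of $J$ both lie in $[0,\log(1/\delta)]$.

Call $S$ *large* if $\mu_1(\Sigma_S)$ exceeds a sufficiently large constant depending on $\delta$. For a large set, or one obtained from it by a single deletion, Lemma 1 supplies loadings $\lambda_i$ in the original units with $\psi_i=1-\lambda_i^2\ge b$. Put $\theta=1+\sum_i\lambda_i^2/\psi_i$. This is the leading eigenvalue in fitted units. Hence $\Sigma_S\Psi^{-1}\lambda=\theta\lambda$ and $J(S)=-\sum_i\log\psi_i-\log\theta$. It follows that
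$$J(S)\asymp\theta\asymp\mu_1(\Sigma_S),\qquad J(S)-J(S-j)\le-\log\psi_j\lesssim\lambda_j^2. \tag{9}$$
The second statement uses (8), $\Delta_j\ge r_j$, and the inequality $Q^{-1}\succeq\Sigma_S^{-1}$ in fitted units.

Silva argues that, under $MMScore$, a cluster that starts losing members keeps losing them. The next lemma is a quantitative counterpart for $\chi^2$. A deletion pushes the fitted factor away from the cluster and tends to raise the next gain there. A drop in the loadings can offset this effect.

**Lemma 5** *There are constants $c_0,\alpha_0>0$, depending on $\delta$, with the following property. Let $S$ be large and contain two indicators from each of two clusters. Let $i$ have the largest gain, and put $T=S-i$. Suppose that $n\ge2$ members of the cluster of $i$ remain in $T$. Let $j$ have the largest loading $a_j$ among them, and suppose that $\alpha=\max(a_i-a_j,0)\le\alpha_0$. Then*
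$$\Delta_j(T)-\Delta_i(S)\ge c_0\,\frac{J(S)-J(T)}{J(T)}-O(\alpha+n^{-2}).$$

**Proof of Lemma 5:**

The two pairs give a tetrad difference of at least $\delta^3$ in $\Sigma_S$. The same tetrad vanishes in any one-factor fit. So some residual of the fit on $S$ has absolute value at least $\delta^3/4$, and Lemma 2 gives
$$\Delta_i(S)\ge\delta^6/16. \tag{10}$$

Let $T^+$ be $T$ together with a copy of $j$ that has an independent error. We claim that
$$F(S)\le F(T^+)+O(\alpha). \tag{11}$$
If $a_i\le a_j$, then up to scale $X_i$ is such a copy plus independent noise, and (11) follows. Otherwise, after rescaling the copy, $\Sigma_{T^+}=\Sigma_S+\beta e_ie_i^T$ with $0\le\beta\lesssim\alpha$. Removing this term lowers the trace in $\ell$ and raises $-\log\det\Sigma$ by $O(\alpha)$. This proves (11).

Now freeze the parameters $\lambda_l,\psi_l$ of the fit on $T$. For $x\in[-1,1]$, count $j$ with weight $1+x$ in each of the following sums:
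$$\theta=1+\sum_l\frac{\lambda_l^2}{\psi_l},\quad W=\sum_l\frac{\lambda_la_l}{\psi_l}L_{c(l)},\quad q=\sum_l\frac{\lambda_l^2u_l}{\psi_l^2},\quad t_c=\sum_{c(l)=c}\frac{a_l^2}{u_l}.$$
With the same weights, define
$$f(x)=\sum_l\Big(\frac1{\psi_l}+\log\frac{\psi_l}{u_l}-1\Big)+\log\theta-\frac{\operatorname{Var}W+q}{\theta}-\log\det\big(I+\Phi\operatorname{diag}(t)\big).$$
By the Sherman–Morrison and Sylvester determinant formulas, $f(-1)$, $f(0)$ and $f(1)$ are the values of $\ell$ at these parameters on $T-j$, $T$ and $T^+$. In particular $f(0)=F(T)$. With (11), this gives
$$f(1)-f(0)\ge\Delta_i(S)-O(\alpha), \tag{12}$$
$$\Delta_j(T)-\Delta_i(S)\ge2f(0)-f(1)-f(-1)-O(\alpha). \tag{13}$$

Put $y(x)=\operatorname{Var}(a_jL_{c(j)}-\lambda_jW/\theta)$. At $x=0$, consider the score $Z=\theta^{-1}\sum_l\lambda_lX_l/\psi_l$. It has $\operatorname{Cov}(X_j,Z)=\lambda_j$ and $\operatorname{Var}Z=1-1/\theta$. Its latent part is $W/\theta$. Its error part has variance $O(1/\theta)$ and covariance $O(1/\theta)$ with $\xi_j$. Computing $\operatorname{Var}(X_j-\lambda_jZ)$ in these two ways gives
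$$\psi_j=u_j+y(0)+O(1/\theta).$$
As $x$ varies, $W/\theta$ changes by $O(1/\theta)$ in root mean square. So $y(x)=y(0)+O(1/\theta)$.

The determinant in $f$ is affine in $t_{c(j)}$ with nonnegative coefficients, and $t_{c(j)}\gtrsim n$. Its logarithm is therefore increasing in $x$, with second derivative $O(n^{-2})$. Differentiating the other terms gives
$$f'(x)\le\frac{u_j+y(x)}{\psi_j}+\log\frac{\psi_j}{u_j}-1+O(1/\theta)=\log\Big(1+\frac{y(0)}{u_j}\Big)+O(1/\theta),$$
$$f''(x)\le-\frac{2\lambda_j^2\,y(x)}{\psi_j^2\,\theta}+O(\lambda_j^2/\theta^2)+O(n^{-2}).$$
Since $\alpha_0$ is small and $\theta$ is large, (10), (12) and the bound on $f'$ force $y(0)\gtrsim1$. The bound on $f''$ and (13) then give, for some $c_1>0$,
$$\Delta_j(T)-\Delta_i(S)\ge c_1\lambda_j^2/\theta-O(\alpha+n^{-2}). \tag{14}$$

We need a second bound for the case of small $\lambda_j$. Let $v$ and $v'$ be the conditional variances of $L_{c(j)}$ given $X_T$ and $X_{T-j}$. Both are $O(1/n)$, and $1/v-1/v'=a_j^2/u_j$. So $v'-v=O(n^{-2})$, and
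$$\operatorname{Var}(X_j\mid X_{T-j})=1-a_j^2(1-v')\le\operatorname{Var}(X_i\mid X_T)+O(\alpha+n^{-2}).$$
Write $\nu=J(S)-J(T)$. Equations (8) and (9) now give
$$\Delta_j(T)-\Delta_i(S)\ge\nu-O(\lambda_j^2)-O(\alpha+n^{-2}).$$
If $\lambda_j^2$ is below a small constant times $\nu$, this proves the lemma. Otherwise (14) proves it, because $\theta\asymp J(T)$. $\square$

We can now determine how many indicators the one-factor step needs.

**Theorem 3**

*(a) For every $\delta$ there is a constant $C$ such that, under the assumptions of this section, the following holds whenever $p\ge e^{Cm}$. The output of $\mathtt{Purify}(\Sigma,1,0)$ contains at least $e^{-Cm}p$ indicators of one latent and at most one indicator of each other latent.*

*(b) There is a constant $c>0$ with the following property. For every sufficiently large $m$, some model satisfying these assumptions with $\delta=1/5$ has at least $e^{cm}$ indicators per latent, and yet the output contains at most one indicator of each latent. The same happens for all sufficiently close covariance matrices.*

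**Proof of Theorem 3:**

*Part (a).* The largest cluster gives $\mu_1(\Sigma)\ge\delta p/m$, so the initial set is large. Follow the run $S_0,S_1,\dots$ up to the first set $S_N$ that is not large, or that has at most one cluster with two or more members. By (10), the algorithm does not stop earlier.

We sum Lemma 5 along the run. A positive $\alpha$ equals the drop in the largest remaining loading of a cluster, so $\sum\alpha\le m$. Each value of $n$ occurs at most once per cluster, so $\sum n^{-2}=O(m)$. For the same reasons, only $O(m)$ steps have $n<2$ or $\alpha>\alpha_0$. At each of those steps, the largest gain and $J$ change by $O(1)$.

At every other step, the next largest gain is at least the $\Delta_j(T)$ of Lemma 5. The largest gain is bounded, so telescoping gives
$$\log\frac{J(S_0)}{J(S_N)}\le\sum_{s<N}\frac{J(S_s)-J(S_{s+1})}{J(S_{s+1})}=O(m).$$
By (9), $|S_N|\ge\mu_1(\Sigma_{S_N})\ge e^{-O(m)}p$.

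For large $C$, the set $S_N$ is therefore large. So it consists of one cluster with at least $e^{-O(m)}p-m$ members, and at most one indicator from each other cluster. Apply Theorem 1 to $S_N$, with the latent of the big cluster as $L$ and $d=m$. The members of that cluster are isolated and have enough strength, so none of them is deleted afterwards.

*Part (b).* Let $U_0,U_1,\dots,U_m$ and the errors $\xi_i$ be independent standard normal variables. Before standardization, an indicator in cluster $g\in\{1,\dots,m\}$ is
$$X_i=s_i(U_0+U_g)+\xi_i .$$
Each cluster has *levels* $l=0,\dots,h$. Level $l$ contains $2^l$ indicators with $s_i^2=1+l/h$. The latent correlations are $1/2$ and the squared standardized loadings lie in $[2/3,4/5]$, so the assumptions hold.

Take $U_0$ as the single latent of Section 2. The impurity graph is then a union of $m$ cliques, and each indicator contributes at least $1/3$ to the strength. Let $C_1$ be the constant of Theorem 1.

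Suppose that the current set contains every indicator below level $l$, at least one at level $l$, and none above it. Suppose also that $2^{l+1}>m/(3C_1)$. Every cluster then has between $2^l-1$ and $2^{l+1}$ members. The correlation matrix is regular with $\omega=2^{l+1}$ and $\sigma\asymp m2^l$, also after one deletion.

In fitted units, $0\preceq Q^{-1}-\Sigma_S^{-1}\preceq H$. Combining this with (4) and Lemma 3(c),
$$\Delta_i(S)=\log\frac{\operatorname{Var}(X_i\mid U_0)}{\operatorname{Var}(X_i\mid X_{S-i})}+O(1/m).$$
Before standardization, the numerator is $1+s_i^2$. The denominator is $1+O(2^{-l})$, because the other members of the cluster predict $U_0+U_g$ with error variance $O(2^{-l})$. Since $2^l\gtrsim m$,
$$\Delta_i(S)=\log(1+s_i^2)+O(1/m).$$

The implied constant does not depend on $h$, while the main terms of different levels differ by at least $1/(3h)$. Choose $h=\lfloor c'm\rfloor$ with $c'$ small. The deleted indicator then belongs to level $l$. So `Purify` strips whole levels from all the clusters until the top level satisfies $2^{l+1}\le m/(3C_1)$.

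At that point every cluster is nonempty and has at most $m/(3C_1)$ members. Every set that meets all clusters has strength at least $m/3$. By Theorem 1, the run ends with exactly one indicator from each cluster.

Each cluster started with $2^{h+1}-1$ indicators. The comparisons of gains used above are strict and finite in number. By continuity, a run on any sufficiently close matrix also reaches a set with one indicator per cluster. $\square$

The neighborhood in (b) contains pure models with generic latent correlations, so the failure is not caused by unfaithfulness. On such models the $\chi^2$ version of the first step of `Washdown` isolates no cluster, even with the population covariance as input.

## 4 Implementation issues

Theorems 1 and 2 remain true if $r_j$ replaces $\Delta_j$ in Table 1. The first proof uses the gains only through (4), and the second uses Lemma 4 together with $r_j\le\Delta_j$. So one fit and one inversion of the residual correlation matrix suffice for each deletion. Kano and Harada (2000) also avoid refitting, by means of Lagrange multiplier statistics.

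The scores are defined by global optima, and for a regular matrix these are easy to recognize. Take any solution of the likelihood equations that has $b\le\psi_i\le1$ and uses the $k$ leading eigenvectors. Its residual covariance satisfies the assumptions of Lemma 3, with $ED^{-1}A=0$. Part (a) then shows that it is a global optimum.

Under Theorem 1, if the bound $d$ is known, $k$ is the number of eigenvalues of the input correlation matrix that exceed $6d$.

The $k$-factor score does not penalize indicators that load on several latents, but these can be recognized afterwards. When $\eta=\gamma=0$, Lemma 3(b) shows that the final fit recovers $\Omega_S$, and hence $A_S$ up to rotation. Pure indicators of the same latent have proportional rows. For almost all loadings, the row of a cross-loaded indicator is proportional to no other row.

## 5 Discussion

The $\chi^2$ score behaves like a count of violated constraints when the fitted factors are much stronger than anything left unexplained. Outside that regime it follows approximate fit, which can lead away from the true clusters. Fitting one factor at a time is costly for this reason. With the right number of factors and bounded impurity degree, a bounded number of pure indicators per latent is enough. With one factor, exponentially many may be needed even when there are no impurities.

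These results have limits. The constants have not been optimized, and they are too large to certify questionnaires of ordinary length. Theorem 1 does not say that the output is the largest set with uncorrelated residuals, and it does not cover fitting too many factors. Theorem 3(a) concerns pure models and population covariances. We have not analyzed the two-cluster and merging steps of `Washdown`.

## References

Bai, J. and Li, K. (2016) "Maximum likelihood estimation and inference for approximate factor models of high dimension". *Review of Economics and Statistics* 98(2), 298–309.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. and Willsky, A. (2011) "Rank-sparsity incoherence for matrix decomposition". *SIAM Journal on Optimization* 21(2), 572–596.

Das, A. and Kempe, D. (2011) "Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection". *Proceedings of ICML*.

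Davidson, K. and Szarek, S. (2001) "Local operator theory, random matrices and Banach spaces". *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366.

Howe, W. (1955) "Some contributions to factor analysis". Report ORNL-1919, Oak Ridge National Laboratory.

Hsu, D., Kakade, S. and Zhang, T. (2011) "Robust matrix decomposition with sparse corruptions". *IEEE Transactions on Information Theory* 57(11), 7221–7234.

Jöreskog, K. (1967) "Some contributions to maximum likelihood factor analysis". *Psychometrika* 32(4), 443–482.

Kano, Y. and Harada, A. (2000) "Stepwise variable selection in factor analysis". *Psychometrika* 65(1), 7–22.

Kummerfeld, E. and Ramsey, J. (2016) "Causal clustering for 1-factor measurement models". *Proceedings of KDD*.

Li, Z., Cai, R., Xie, F., Dong, X., Dai, H., Sun, Y., Zheng, Y., Chen, G., Hu, Y. and Zhang, K. (2026) "Hessian rank constraint for learning structure of nonlinear latent variable models". arXiv:2609.24241.

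Nemhauser, G., Wolsey, L. and Fisher, M. (1978) "An analysis of approximations for maximizing submodular set functions, I". *Mathematical Programming* 14, 265–294.

Ng, I., Dong, X., Dai, H., Huang, B., Spirtes, P. and Zhang, K. (2024) "Score-based causal discovery of latent variable causal models". *Proceedings of ICML*. Also arXiv:2605.20396.

Silva, R. (2002) "The structure of the unobserved". Technical report CMU-CALD-02-102, Carnegie Mellon University.

Silva, R. (n.d.) "The new Washdown algorithm (first draft)". Center for Automated Learning and Discovery, Carnegie Mellon University.

Silva, R., Scheines, R., Glymour, C. and Spirtes, P. (2006) "Learning the structure of linear latent variable models". *Journal of Machine Learning Research* 7, 191–246.
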